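\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wick}[1]{\,{:}#1{:}\,}

\title{LAN property for a linear model with fractional noise and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sum of a linear drift, a fractional Brownian motion of Hurst index $H<1/2$ and an independent L\'evy process with an arbitrary known law. The process is observed on a regular grid whose step tends to zero and whose horizon tends to infinity, with no relation between the two. We prove the local asymptotic normality (LAN) property jointly for the drift, the volatility and the Hurst index, and also for the intensity when the jumps are compound Poisson. In contrast with the Brownian case, the jumps can change the rate for the drift. They act as an additional Brownian noise, whose variance we identify. For Poisson jumps this variance is exponentially small, and the rate undergoes a phase transition at an explicit logarithmic sampling step. For $H\geq1/2$ the jumps have no effect on the information, provided that they are negligible in small time.

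\medskip\noindent
{\bf R\'esum\'e. La propri\'et\'e LAN pour un mod\`ele lin\'eaire avec bruit fractionnaire et sauts.}
Nous \'etablissons la propri\'et\'e LAN pour la somme d'une d\'erive lin\'eaire, d'un mouvement brownien fractionnaire d'indice $H<1/2$ et d'un processus de L\'evy ind\'ependant de loi connue, observ\'ee \`a haute fr\'equence et en temps long. Pour la d\'erive, les sauts agissent comme un bruit brownien dont nous identifions la variance. Dans le cas poissonnien, la vitesse pr\'esente une transition de phase explicite.
\end{abstract}

\section{Introduction and main results}

Let $B^H$ be a standard fractional Brownian motion of Hurst index $H\in(0,1)$ and let $L$ be a real L\'evy process independent of $B^H$. We are interested in the process
\begin{equation}\label{model}
X_t=x+\mu t+\sigma B^H_t+L_t .
\end{equation}
The parameters $\mu\in\R$, $\sigma>0$ and $H$ are unknown. The law of $L$ is known, except that its intensity $\lambda>0$ may be a fourth parameter when $L$ is a compound Poisson process. The data are $X^n=(X_{k\Delta_n})_{0\leq k\leq n}$, where
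\begin{equation}\label{hf}
\Delta_n\to0\quad\text{and}\quad T_n:=n\Delta_n\to\infty .
\end{equation}
The only hypothesis on $L$ is
\begin{equation}\label{small}
t^{-H}L_t\to0\quad\text{in probability as }t\downarrow0 .
\end{equation}
It holds for every L\'evy process if $H<1/2$, since $L_t=O_\P(\sqrt t)$. It holds for every $H$ if $L$ is compound Poisson.

Let $\gamma(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\xi}f_H(\xi)d\xi$ be the covariance of the unit increments of $B^H$. Recall that $f_H(\xi)\asymp|\xi|^{1-2H}$ on $[-\pi,\pi]$. We put
\[
q=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\xi}{f_H(\xi)},\qquad
\Gamma_H=\frac1{4\pi}\int_{-\pi}^{\pi}\binom{2}{\partial_H\log f_H}\binom{2}{\partial_H\log f_H}^{\T}d\xi .
\]
Two more quantities enter the rate for the drift. The first one is
\[
\Psi_H(c)=\inf\Big\{\Var\Big(\int_0^1\psi\,dB^H\Big)+c\int_0^1\psi^2\ :\ \psi\in C_c^\infty(0,1),\ \int_0^1\psi=1\Big\},\qquad c\geq0 .
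\]
This is the smallest variance of a linear unbiased estimator of a constant drift, when the noise is $B^H$ plus an independent Brownian motion of variance $c$ and the path is observed on $[0,1]$. It is known \cite{NVV} that $\Psi_H(0)=2H\,\Gamma(3-2H)\Gamma(H+\frac12)/\Gamma(\frac32-H)$. The definition gives
\begin{equation}\label{Psi}
\Psi_H(c)\geq\Psi_H(0)+c,\qquad \Psi_H\text{ is continuous on }[0,\infty),\qquad \lim_{c\to\infty}\Psi_H(c)/c=1 .
\end{equation}
For the second one, extend the processes to negative times and write $\Delta_k^nX=X_{k\Delta_n}-X_{(k-1)\Delta_n}$. For $H<1/2$, set
\begin{equation}\label{tau}
\tau_n=\sup_{m\geq1}\frac1{m\Delta_n}\,\E\Var\Big(L_{m\Delta_n}\ \Big|\ \Delta_k^nX,\ k\in\Z;\ \ \Delta_k^nL,\ k\notin\{1,\dots,m\}\Big).
\end{equation}
No moment of $L$ is needed here, because $L_{m\Delta_n}$ differs from an observed quantity by a Gaussian variable. Finally, let
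\[
r_n=\sigma T_n^{H-1}\Psi_H(c_n)^{1/2},\qquad
c_n=\begin{cases}\sigma^{-2}\tau_nT_n^{1-2H}&\text{if }H<1/2,\\ 0&\text{if }H\geq1/2.\end{cases}
\]
We write $p(\cdot\,;\cdot)$ for the density of the observations. For $(u,v,h,w)\in\R^4$, the local parameters are
\[
\mu_n=\mu+ur_n,\qquad H_n=H+\frac h{\sqrt n},\qquad \sigma_n=\sigma\Delta_n^{H-H_n}e^{v/\sqrt n},\qquad \lambda_n=\lambda+\frac w{\sqrt{T_n}} .
\]

\begin{theorem}\label{main}
Assume \eqref{hf} and \eqref{small}, and let $\Gamma=\operatorname{diag}(1,\Gamma_H)$. There are functions $\zeta_n$ of $X^n$ such that, under $(\mu,\sigma,H)$, $\zeta_n$ converges in law to $\mathcal N(0,\Gamma)$ and, for all $z=(u,v,h)$,
\[
\log\frac{p(X^n;(\mu_n,\sigma_n,H_n))}{p(X^n;(\mu,\sigma,H))}=z^\T\zeta_n-\frac12z^\T\Gamma z+o_\P(1).
\]
If $L$ is compound Poisson with intensity $\lambda$ and any known jump law on $\R\setminus\{0\}$, the same holds for $(\mu,\sigma,H,\lambda)$, with $z=(u,v,h,w)$ and $\Gamma=\operatorname{diag}(1,\Gamma_H,1/\lambda)$.
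\end{theorem}

Thus, for $H<1/2$, the information on $\mu$ is the one that we would obtain by replacing $L$ with a Brownian motion of variance $\tau_n$. The next result evaluates $\tau_n$. Let $\mathrm{mmse}_n(a)=\E\Var(L_{\Delta_n}\mid L_{\Delta_n}+a\mathcal N)$, where $\mathcal N$ is an independent standard Gaussian variable, and let $\varsigma_n=\sigma\Delta_n^H/\sqrt q$.

\begin{theorem}\label{explicit}
Let $H<1/2$ and $\Delta_n\to0$.
\begin{enumerate}
\item[(i)] For every $L$, we have $\mathrm{mmse}_n(\varsigma_n)\leq\Delta_n\tau_n\leq2\,\mathrm{mmse}_n(\sigma\Delta_n^H)$.
\item[(ii)] If $L$ is compound Poisson with intensity $\lambda$ and a jump law $F$ on $\Z\setminus\{0\}$ such that $F(\{-1,1\})>0$, then
\[
\tau_n\sim\Big(\sqrt{F(\{1\})}+\sqrt{F(\{-1\})}\Big)\sqrt{\frac{\pi\lambda}{2\Delta_n}}\ \varsigma_n\exp\Big(-\frac1{8\varsigma_n^2}\Big).
\]
\item[(iii)] If $L$ is compound Poisson with intensity $\lambda$ and its jumps have a bounded density, then $\tau_n\sim\lambda\varsigma_n^2$.
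\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $H<1/2$ and assume \eqref{hf}. Let $r_n^0=\sigma T_n^{H-1}\Psi_H(0)^{1/2}$ be the value of $r_n$ for $L=0$. Then $r_n\sim r_n^0$ if and only if $\tau_nT_n^{1-2H}\to0$. If $\tau_nT_n^{1-2H}\to\infty$, then $r_n^2\sim\tau_n/T_n$. In particular:
\begin{enumerate}
\item[(a)] Let $L$ be a Poisson process and suppose that $\Delta_n^{2H}\log n\to\kappa\in[0,\infty]$. Put
\[
\kappa_*=\frac q{8\sigma^2(1-2H)} .
\]
If $\kappa<\kappa_*$, then $r_n\sim r_n^0$. If $\kappa>\kappa_*$, then $r_n=T_n^{-\frac12-\frac{q}{16\sigma^2\kappa}+o(1)}$.
\item[(b)] In case (iii), $r_n\sim r_n^0$ if and only if $n^{1-2H}\Delta_n\to0$.
\end{enumerate}
\end{corollary}

For $H=1/2$, Poisson jumps and $\mu=\theta-\lambda$, equation \eqref{model} is the model of Kohatsu-Higa, Nualart and Tran \cite{KNT14}. They proved the LAN property for $(\theta,\sigma,\lambda)$ under \eqref{hf} alone, following the approach of Gobet \cite{G01,G02}. Their wider aim, explained in \cite{KNT17}, was to find out when jumps leave the Gaussian nature of the experiment unchanged. Later results for jump diffusions, such as \cite{KNT17,OU}, find the same drift information as in continuous time, and rely on the Markov property. Corollary \ref{cor} answers this question, for the model \eqref{model} with rough noise, by a necessary and sufficient condition. Since $\tau_n>0$ unless $L$ is deterministic, \emph{every} non-deterministic $L$ changes the rate if $\Delta_n$ tends to zero slowly enough.

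For fractional Gaussian noise without jumps, the LAN property is due to Cohen, Gamboa, Lacaux and Loubes \cite{CGLL}. The high-frequency version, with the non-diagonal rate for $(\sigma,H)$ used above, is due to Brouste and Fukasawa \cite{BF}. More general Gaussian models are treated in \cite{CM,TYZ}, and fractional processes with observation noise in \cite{ST,SV}. We are not aware of an earlier LAN theorem for \eqref{model} with jumps and $H\neq1/2$. We do not treat non-linear coefficients, and we do not construct a joint estimator.

The mechanism is the following. When $H<1/2$, the increments of $B^H$ largely cancel in long sums. The errors made in separating the jumps from the noise do not cancel, so they eventually dominate, however rare they are. In particular, the exponentially small errors on the number of jumps, which are discarded in \cite{KNT14}, can determine the rate.

The proof matches two bounds. To bound the Fisher information from above, we write the score as a conditional expectation, as in \cite{G01,KNT14}, and subtract from the weight a sum of terms with conditional expectation zero. These terms may have long memory, which we remove with Wick products. To attain the bound, we estimate block sums of the noise, with end points defined through medians. Attributing a jump to a neighbouring interval then has a negligible effect. The LAN property follows from asymptotic equality in the Cram\'er--Rao inequality, so no estimate of the density is needed.

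The comparison of two conditionally independent copies of a hidden field is standard in Bayesian reconstruction; see \cite{GS} for the Gaussian free field observed modulo a lattice. The integer-valued long-range chains that arise in case (ii) are related to those of \cite{Ga}. The treatment of $(\sigma,H,\lambda)$ uses the classical comparison with a complete-data experiment; see \cite{LY}. For a fixed input law, the scalar asymptotics behind (ii) and (iii) are familiar in information theory \cite{LTV,WV}.

\section{Preliminaries}

We often omit the index $n$. Set $b=1/(\sigma\Delta^H)$ and
\[
Y_k=b(\Delta_k^nX-\mu\Delta)=G_k+P_k,\qquad G_k=\Delta^{-H}\Delta^n_kB^H,\qquad P_k=b\,\Delta_k^nL .
\]
The sequence $G$ has covariance $\gamma$. The $P_k$ are i.i.d.\ and independent of $G$. By \eqref{small}, $P_1\to0$ in probability. Estimating $G_1$ by a truncation of $Y_1$ therefore shows that
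\[
\varepsilon:=\E\Var(G_1\mid Y_1)\longrightarrow0 .
\]
Intervals are intervals of $\Z$. We write $G_I=(G_k)_{k\in I}$, $\Sigma_I$ for its covariance matrix, $\Sigma_n=\Sigma_{[1,n]}$ and $Y^n=Y_{[1,n]}$. The norm of $L^2(\P)$ is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and the $\ell^1$ norm is $|\cdot|_1$. Constants $C$ do not depend on $n$.

\subsection{A criterion for location families}

\begin{lemma}\label{crit}
Let $p_n$ be a positive $C^1$ density on $\R^n$. Let $\partial$ be the derivative along a vector $e_n$, and let $\Xi_n=-\partial p_n/p_n$. Suppose that some $C^1$ functions $S_n$ satisfy, under $p_n$,
\[
\limsup\E\,\Xi_n^2\leq1,\qquad\limsup\E S_n^2\leq1,\qquad\E|\partial S_n-1|\to0 .
\]
Then $S_n$ converges in law to $\mathcal N(0,1)$ and, for every $u\in\R$,
\[
\log\frac{p_n(y-ue_n)}{p_n(y)}=uS_n(y)-\frac{u^2}2+o_\P(1).
\]
Moreover, $S_n$ is asymptotically independent of any statistics $\widehat\zeta_n$ that converge in law and are invariant under translations along $e_n$.
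\end{lemma}

\begin{proof}
Integration along lines gives $\E[\Xi\Phi]=\E[\partial\Phi]$ whenever $\Phi\in L^2$ is $C^1$ along these lines and $\partial\Phi\in L^1$. Hence $\E[\Xi S]\to1$, and so $\|\Xi-S\|\to0$. Now take $\Phi=\chi(S)\chi_1(\widehat\zeta)$, with $\chi\in C_b^1$ and $\chi_1\in C_b$. We obtain $\E[(\chi'(S)-S\chi(S))\chi_1(\widehat\zeta)]\to0$. By Stein's characterization of the Gaussian law, in any limit point of $(S,\widehat\zeta)$ the first coordinate is $\mathcal N(0,1)$ conditionally on the second.

For $\chi\in C_c^1$, let $\Phi_t=\chi(S+t)e^{S^2/2}p_n$. The derivative of $t\mapsto\Phi_t(y-te_n)$ is the value at $y-te_n$ of
\[
e^{S^2/2}\big\{\chi'(S+t)(1-\partial S)+\chi(S+t)(\Xi-S\partial S)\big\}p_n .
\]
On the support of this function $S$ is bounded, uniformly in $|t|\leq|u|$. So the function tends to zero in $L^1(dy)$, uniformly in these $t$. Write $S^u=S(y-ue_n)$ and $\mathcal L=p_n(y-ue_n)/p_n(y)$. Integrating in $t$, we get
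\[
\E\big|\chi(S^u+u)e^{(S^u)^2/2}\mathcal L-\chi(S)e^{S^2/2}\big|\to0 .
\]
Apply this to a function $\chi$ equal to $1$ on $[-M,M]$, and also to $x\chi(x)$. Taking the ratio shows that $S^u+u-S\to0$ in probability on $\{|S|\leq M\}$. It follows that $\log\mathcal L=\frac12(S^2-(S-u)^2)+o_\P(1)$ on this event. Since $M$ is arbitrary, the proof is complete.
\end{proof}

\subsection{The inverse covariance of the noise}

In the rest of Section 2 we assume that $H<1/2$ and that $L$ is not deterministic, so that $\varepsilon>0$. Then $-\gamma(k)\asymp|k|^{2H-2}$ for $k\neq0$, and $\sum_k\gamma(k)=0$. Hence $\sum_k|\gamma(k)|=2$, and every covariance matrix of $G$ is at most $2\,\mathrm{Id}$.

Let $Z_k$ be the element of the Gaussian space of $G$ with spectral representation $e^{ik\xi}/f_H(\xi)$. Then $\Cov(Z_k,G_l)=\one_{\{k=l\}}$. The covariance $Q_{kl}=Q(k-l)$ of $Z$ has spectral density $1/f_H$, and $Q(0)=q$. We write $Q[I]$ for the restriction of $Q$ to $I$, and we set $Q^I=\Sigma_I^{-1}$. A \emph{height function} of a sequence $d$ is a sequence $\eta$ such that $\eta_i-\eta_{i-1}=d_i$.

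We use the following standard facts \cite{Ja}. If two Gaussian spaces have maximal correlation $r$, then elements of their $j$-th chaoses have correlation at most $r^j$. In particular, arbitrary square integrable functions of the two spaces have correlation at most $r$. By conditioning, this last bound persists if the functions also depend on disjoint sets of the variables $P_k$.

\begin{lemma}\label{fgn}
\begin{enumerate}
\item[(a)] There are numbers $J_j\geq0$, with $J_1>0$ and $\sum_{j>k}jJ_j\leq Ck^{-2H}$, such that every finitely supported $d$ with height function $\eta$ satisfies
\begin{equation}\label{dir}
d^\T Qd=\sum_{j\geq1}J_j\sum_{i\in\Z}(\eta_{i+j}-\eta_i)^2 .
\end{equation}
In particular, $Q(k)=\sum_jJ_j(j-|k|)_+$ and $q=\sum_jjJ_j$.
\item[(b)] For every finite interval $I$, we have $Q^I\leq Q[I]$ as quadratic forms, and $0\leq Q^I_{kl}\leq C(1+|k-l|)^{-2H}$. If $[k-g,k+g]\subset I$, then $q-Q^I_{kk}\leq Cg^{-2H}$.
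\item[(c)] There is $r_*<1$ with the following property. If $B,B'$ are intervals of length $m$ at distance $D\geq1$, the maximal correlation of $Z_B$ and $Z_{B'}$ is at most $r_*\wedge C(m/D)^{2H}$. That of $G_B$ and $G_{B'}$ is at most $C(m/D)^{2-2H}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal P_x(\xi)=\sum_ke^{-x|k|}e^{ik\xi}=\sinh x/(\cosh x-\cos\xi)$. From $|k|^{2H}=C\int_0^\infty(1-e^{-x|k|})x^{-1-2H}dx$ we obtain
\[
\frac{f_H(\xi)}{1-\cos\xi}=C\int_0^\infty\mathcal P_x(\xi)\,x^{-1-2H}dx .
\]
This is a Stieltjes function of $y=1-\cos\xi$, infinite at $y=0$. The reciprocal of a non-zero Stieltjes function is a complete Bernstein function \cite[Theorems 6.2 and 7.3]{SSV}. It therefore has the form $\beta y+\int_{(0,\infty)}\frac y{y+t}\,\varpi(dt)$, where $\beta\geq0$ and $\varpi$ is a positive measure. For $t=\cosh x-1$,
\[
\frac y{y+t}=\frac t{\sinh x}\big(\mathcal P_x(0)-\mathcal P_x(\xi)\big)=\frac{2t}{\sinh x}\sum_{j\geq1}e^{-jx}(1-\cos j\xi).
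\]
Thus $(1-\cos\xi)/f_H(\xi)=\sum_jJ_j(1-\cos j\xi)$, where $(J_j)$ is non-negative, non-increasing and not identically zero. Parseval's identity gives \eqref{dir}. The left-hand side of the last identity is $O(|\xi|^{1+2H})$. Averaging over $\xi\in[0,2/k]$ gives $\sum_{j\geq k}J_j\leq Ck^{-1-2H}$, which implies the tail bound.

(b) An element of the Gaussian space that is orthogonal to all $Z_k$, $k\notin I$, has a spectral representation whose Fourier coefficients vanish outside $I$. So these $Z_k$ span the orthogonal complement of $G_I$. The projection of $d^\T Z_I$ on the span of $G_I$ is $d^\T Q^IG_I$. Hence $d^\T Q^Id$ is the infimum of \eqref{dir} over all finitely supported extensions of $d\in\R^I$. This gives $Q^I\leq Q[I]$. It also gives $Q^I_{kk}\geq\sum_{j\leq g}jJ_j$ when $[k-g,k+g]\subset I$.

As a quadratic form in $\eta$, this infimum vanishes on constants and does not increase when $\eta$ is replaced by $|\eta|$. It is therefore equal to $\sum_{i<i'}J^I_{ii'}(\eta_{i'}-\eta_i)^2$ with $J^I_{ii'}\geq0$. For $k\leq l$ we deduce that $Q^I_{kl}=\sum_{i<k,\,i'\geq l}J^I_{ii'}\geq0$. This sum is at most the value of the form at $d=\one_{[k,l]}/(l-k+1)$. By (a), that value is at most $d^\T Qd\leq C(l-k+1)^{-2H}$.

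(c) By the Helson--Szeg\H{o} theorem \cite{HS}, the past and the future of a stationary sequence are at a positive angle if its spectral density is comparable to $|\xi|^\alpha$ with $|\alpha|<1$. This provides $r_*$.

By (a), $Q$ is non-negative, non-increasing and convex on $\mathbb N$. So $(i,i')\mapsto Q(D+i+i')$ is, on $[0,m-1]^2$, a positive combination of functions $\one_{\{i\leq j\}}\one_{\{i'\leq j'\}}$ with total mass $Q(D)$. For $a\in\R^B$ and an interval $B_1\subset B$,
\[
\Big|\sum_{k\in B_1}a_k\Big|=\Big|\Cov\Big(a^\T Z_B,\sum_{k\in B_1}G_k\Big)\Big|\leq m^H\|a^\T Z_B\| .
\]
The maximal correlation of $Z_B$ and $Z_{B'}$ is thus at most $m^{2H}Q(D)$.

For $G$, we have $|\Cov(a^\T G_B,a'^\T G_{B'})|\leq CD^{2H-2}m|a||a'|$. Diagonal dominance gives $a^\T\Sigma_Ba\geq\sum_{k\in B}a_k^2\sum_{l\notin B}|\gamma(k-l)|\geq C^{-1}m^{2H-1}|a|^2$, and the last bound follows.
\end{proof}

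\subsection{Replicas}

A \emph{replica} given a $\sigma$-field $\cG$ is a conditionally independent copy given $\cG$. If $A'$ is a replica of $A$, then $\E\Var(A\mid\cG)=\frac12\E(A-A')^2$.

Let $I$ be finite and let $\mathsf Q$ be a positive semidefinite matrix indexed by $I$. Consider the observation $W=\mathsf QP_I+\mathcal N(0,\mathsf Q)$, with independent noise. Given $W$, the law of $P_I$ has a density proportional to
\begin{equation}\label{post}
\exp\big(W^\T x-\tfrac12x^\T\mathsf Qx\big)
\end{equation}
with respect to its prior law, which is a product measure. Let $P'_I$ be a replica given $W$. We denote by $\E_{\mathsf Q}$ the expectation for $d=P'_I-P_I$.

Observing $Y_I$ corresponds to $\mathsf Q=Q^I$. For a finite interval $B$, let
\[
\cG_B=\sigma(Y_k,\ k\in\Z;\ G_k,\ k\notin B).
\]
We have $V_B:=G_B-\E[G_B\mid G_k,k\notin B]=Q[B]^{-1}Z_B$. Hence $\cG_B$ is generated by $W=Z_B+Q[B]P_B$ and by $(G_k,P_k)_{k\notin B}$, and the latter family is independent of $(Z_B,P_B)$. So conditioning on $\cG_B$ corresponds to $\mathsf Q=Q[B]$.

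\begin{lemma}\label{switch}
Let $\chi\geq0$ be measurable.
\begin{enumerate}
\item[(a)] If $\mathsf Q_1\leq\mathsf Q_2$, then $\E_{\mathsf Q_1}\big[\chi(d)e^{-d^\T(\mathsf Q_2-\mathsf Q_1)d/4}\big]\leq\E_{\mathsf Q_2}[\chi(d)]$.
\item[(b)] If $B\subset I$ and $O=I\setminus B$, then $\E_{\mathsf Q}\big[\chi(d_B)e^{d_B^\T\mathsf Qd_O/2}\big]\leq\E_{\mathsf Q[B]}[\chi(d_B)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{post}, the observation with matrix $\mathsf Q_2$ is equivalent to two conditionally independent observations with matrices $\mathsf Q_1$ and $\mathsf Q_2-\mathsf Q_1$. Condition on the first one, and let $\pi$ be the posterior law. Let $\varphi_x$ be the density of the second one given $P_I=x$, and let $\varphi=\int\varphi_x\,\pi(dx)$. After the second observation, the pair $(P_I,P'_I)$ has density $\int\varphi_x\varphi_{x'}/\varphi$ with respect to $\pi\otimes\pi$. By the Cauchy--Schwarz inequality, this is at least $(\int\sqrt{\varphi_x\varphi_{x'}})^2=e^{-d^\T(\mathsf Q_2-\mathsf Q_1)d/4}$.

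(b) Let $\pi$ now denote the normalized density \eqref{post}, as well as its marginal and conditional densities. Then
\begin{align*}
\pi(x)\pi(x')e^{d_B^\T\mathsf Qd_O/2}
&=\big\{\pi(x_B,x_O)\,\pi(x'_B,x_O)\,\pi(x_B,x'_O)\,\pi(x'_B,x'_O)\big\}^{1/2}\\
&\leq\tfrac12\pi(x_O)\pi(x'_O)\big\{\pi(x_B|x_O)\pi(x'_B|x_O)+\pi(x_B|x'_O)\pi(x'_B|x'_O)\big\}.
\end{align*}
After integration, the right-hand side gives the law of $P_B$ and of a replica given $(W,P_O)$. This conditioning corresponds to the matrix $\mathsf Q[B]$.
\end{proof}

For an interval $B$ of length $m$, define
\[
A_B=\sum_{k\in B}G_k,\qquad R_B=A_B-\E[A_B\mid\cG_B],\qquad s(m)=\|R_B\|^2,\qquad\rho=\sup_{m\geq1}\frac{s(m)}m .
\]
With this notation, $\Delta\tau_n=\rho/b^2$ and $c_n=\rho n^{1-2H}$. The function $s$ is non-decreasing, because $B\subset B'$ implies that $\cG_{B'}\subset\cG_B$ and that $A_{B'}-A_B$ is $\cG_B$-measurable. We put $\Lambda=\log(1/\varepsilon)$.

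\begin{lemma}\label{rough}
We have $s(1)\leq\rho\leq2\varepsilon$, and $s(1)\geq\varepsilon^C$ for large $n$.
\end{lemma}

\begin{proof}
The errors $G_k-\E[G_k\mid Y_k]$ have covariances bounded by $\varepsilon|\gamma(k-l)|$. Hence $s(m)\leq2m\varepsilon$. Next, apply Lemma \ref{switch}(a) with $\mathsf Q_1=1$ and $\mathsf Q_2=q$. Under $\E_1$, the variable $d$ is a difference of two standard Gaussian variables, and $\E_1d^2=2\varepsilon$. Therefore $2s(1)\geq e^{-qt^2/4}(2\varepsilon-Ce^{-t^2/16})$ for all $t>0$. It remains to take $t^2=32\Lambda$.
\end{proof}

\subsection{An upper bound for the Fisher information}

We write $x_n\preceq y_n$ if $x_n=O(\varepsilon^{-\alpha}y_n)$ for every $\alpha>0$. Suppose that, for each finite $p$, the $L^p$ norms of $\Phi_1$ and $\Phi_2$ are $\preceq1$. Truncating $\Phi_2$ at $\varepsilon^{-\alpha}$ shows that
\begin{equation}\label{interp}
\|\Phi_1\|^2\leq y_n\ \text{ and }\ y_n\geq\varepsilon^C\quad\Longrightarrow\quad\|\Phi_1\Phi_2\|^2\preceq y_n .
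\end{equation}
For a polynomial $\phi$, let $|\phi|_1$ be the sum of the absolute values of its coefficients, and let $\wick{\phi(Z)}$ be the associated Wick polynomial. The Wick product is denoted by $\diamond$.

Fix an integer $M>1/(2H)$. Let $R_B^\flat$ be the projection of $\E[R_B\mid G]$ on the chaoses of orders $1,\dots,M$, and let $R_B^\sharp=R_B-R_B^\flat$. We write $R_B^\sharp=\sum_{j\geq0}R_B^{\sharp,j}$ for the chaos expansion with respect to $G$, conditionally on $P$.

\begin{lemma}\label{resid}
Let $B$ have length $m\preceq1$.
\begin{enumerate}
\item[(a)] We have $R_B^\flat=\wick{\phi(Z_B)}$, where $|\phi|_1^2\preceq\varepsilon s(m)$ and $\phi(t,\dots,t)=s(m)t+\sum_{j=2}^M\phi_jt^j$ with $|\phi_j|\preceq s(m)$. In particular, $\|R_B^\flat\|^2\preceq\varepsilon s(m)$.
\item[(b)] We have $\sum_j(1+j)^M\|R_B^{\sharp,j}\|^2\preceq s(m)$. There are constants $\beta_M$, tending to $0$ as $M\to\infty$, such that for all disjoint translates $B_i$ of $B$ and all $j$,
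\[
\Big\|\sum_ia_iR_{B_i}^{\sharp,j}\Big\|^2\leq(1+\beta_M)\|R_B^{\sharp,j}\|^2|a|^2 .
\]
\item[(c)] For $k\preceq1$ disjoint translates, $\|\sum_{i\leq k}a_iR_{B_i}\|^2\leq(1+o(1))s(m)|a|^2$. Moreover, $s(km)\geq(1-o(1))ks(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_B=\E[\one^\T P_B\mid W]-\one^\T P_B$, with $W=Z_B+Q[B]P_B$. This is a smooth function of $Z_B$. By \eqref{post}, its derivative $\partial_{k_1}\cdots\partial_{k_j}R$ is the joint cumulant of $(\one^\T P_B,P_{k_1},\dots,P_{k_j})$ given $\cG_B$. Up to sign, it is also that of $(A_B,G_{k_1},\dots,G_{k_j})$.

(a) The coefficients of $\phi$ are the numbers $\E[\partial_{k_1}\cdots\partial_{k_j}R]/j!$. For a given $j$, their sum is $1/j!$ times the expectation of the conditional cumulant of order $j+1$ of $\one^\T P_B$. This sum equals $s(m)$ if $j=1$. In general it is bounded by $C\E|R|^{j+1}$, which is $\preceq s(m)$ by \eqref{interp}.

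Gaussian integration by parts gives $\E[\partial_{k_1}\cdots\partial_{k_j}R]=\E[R\,\mathsf h(V_B)]$, where $\mathsf h(V_B)=\wick{V_{k_1}\cdots V_{k_j}}$ is a polynomial with bounded coefficients. Let $\widehat V_B=\E[V_B\mid\cG_B]$. Since $R$ is orthogonal to $L^2(\cG_B)$, we may replace $\mathsf h(V_B)$ by $\mathsf h(V_B)-\mathsf h(\widehat V_B)$. Now $\E|V_B-\widehat V_B|^2\leq m\varepsilon$, so the squared norm of this difference is $\preceq\varepsilon$ by \eqref{interp}. This proves the bound on $|\phi|_1$.

(b) Each cumulant above is at most $C\Var(A_B\mid\cG_B)^{1/2}\,\E[(1+|G_B|)^C\mid\cG_B]$ in absolute value. By \eqref{interp}, its squared norm is $\preceq s(m)$. The same is then true of the Malliavin derivatives of $R$ of order at most $M$. This gives the first assertion.

Given $G$, the variables $R_{B_i}^{\sharp,j}$ are independent. Their conditional means vanish if $j\leq M$, and belong to the $j$-th chaos of $Z_{B_i}$ if $j>M$. By Lemma \ref{fgn}(c), we may take $\beta_M=2\sum_{i\geq1}(r_*\wedge Ci^{-2H})^M$.

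(c) By (a) and (b), $\|\sum a_iR_{B_i}\|\leq((1+\beta_M)s(m))^{1/2}|a|+\sqrt k\,\|R_B^\flat\||a|$. Let $n\to\infty$ and then $M\to\infty$ to obtain the first claim. If the $B_i$ partition an interval $B'$, then $\E[R_{B'}R_{B_i}]=s(m)$ for each $i$. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{fisher}
Let $m\preceq1$ and $\rho_m=s(m)/m$. Let $p_n$ be the density of $Y^n$ and, for $e\in\R^n$, let $\Xi_e=-e^\T\nabla p_n/p_n$. Then, uniformly in $e$,
\[
\E\,\Xi_e^2\leq(1+o(1))\,e^\T(\Sigma_n+\rho_m\mathrm{Id})^{-1}e .
\]
\end{proposition}

\begin{proof}
For a function $\Phi$ of $(G,P)$, let $\Phi_{[i]}$ be its translate by $im$, and set $\tn{\Phi}=\sup_{|a|=1}\|\sum_ia_i\Phi_{[i]}\|$. Suppose that $\Phi$ belongs to the $j$-th chaos conditionally on $P$, and that $\omega_1,\dots,\omega_k$ belong to the Gaussian space of $G$. Then
\begin{equation}\label{schur}
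\tn{\omega_1\diamond\cdots\diamond\omega_k\diamond\Phi}^2\leq\frac{(j+k)!}{j!}\|\omega_1\|^2\cdots\|\omega_k\|^2\,\tn{\Phi}^2 .
\end{equation}
Indeed, symmetrization of tensors is a contraction. Before symmetrization, the Gram matrix of the translates is the entrywise product of the Gram matrices of the factors. Entrywise multiplication by a positive semidefinite matrix multiplies the operator norm by at most the largest diagonal entry of that matrix.

\emph{Step 1: a correction of the residual.} Let $B=[1,m]$ and $R=R_B$. Put
\[
\bar m=\lceil\varepsilon^{-1/4}\rceil,\qquad\omega=\bar m^{-1}(Z_1+\dots+Z_{\bar m}).
\]
By Lemma \ref{fgn}(a), $\|\omega\|^2\leq C\varepsilon^{H/2}$. By Lemma \ref{resid}(a), there is a polynomial $\Pi$ of degree less than $M$, with $\Pi(0)=1$ and $|\Pi|_1\preceq1$, such that
\[
\Pi(t)\phi(t,\dots,t)=s(m)t+O(t^{M+1}).
\]
Set $\widetilde R=\wick{\Pi(\omega)}\diamond R$. Wick multiplication by $\omega$ is the adjoint of differentiation in $G$ along a deterministic direction. This differentiation maps a test function of $Y^n$ to another test function of $Y^n$. Since $\E[R_{[i]}\mid Y^n]=0$, we conclude that
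\begin{equation}\label{null}
\E[\widetilde R_{[i]}\mid Y^n]=0\quad\text{for all }i .
\end{equation}

\emph{Step 2: the variance of its sums.} Write
\[
U:=\widetilde R-s(m)Z_1=R^\sharp+\big(\wick{\Pi(\omega)}-1\big)\diamond R^\sharp+\wick{\widetilde\phi(Z)},
\]
where $\widetilde\phi(z)=\Pi\big((z_1+\dots+z_{\bar m})/\bar m\big)\phi(z_B)-s(m)z_1$. Lemma \ref{resid}(b) gives $\tn{R^\sharp}^2\leq(1+\beta_M)s(m)$. Together with \eqref{schur}, it also shows that the squared seminorm of the second term is $\preceq\varepsilon^{H/2}s(m)$.

The polynomial $\widetilde\phi(z_1,\dots,z_1)$ only contains powers $z_1^j$ with $M<j\leq2M$. For these powers $\tn{\wick{Z_1^j}}\leq C$, because $\sum_kQ(k)^j<\infty$. The difference $\widetilde\phi(z)-\widetilde\phi(z_1,\dots,z_1)$ is a combination of terms $(z_k-z_{k-1})\times\text{monomial}$, with coefficients of total mass at most $C\bar m|\widetilde\phi|_1$. The sequence $Z_k-Z_{k-1}$ has a bounded spectral density, so by \eqref{schur} each corresponding Wick product has a bounded seminorm. Therefore
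\[
\tn{\wick{\widetilde\phi(Z)}}^2\leq C\bar m^2|\widetilde\phi|_1^2\preceq\varepsilon^{1/2}s(m).
\]
Let $U^{(1)}$ be the projection of $U$ on the Gaussian space of $G$. It is the linear part of $\widetilde\phi(Z)$, to which the same bound applies. We have proved that
\begin{equation}\label{U}
\tn{U}^2\leq(1+\beta_M+o(1))s(m),\qquad\tn{U^{(1)}}^2=o(s(m)).
\end{equation}

\emph{Step 3: the score.} Let $a=(\Sigma_n+\rho_m\mathrm{Id})^{-1}e$, extended by zero to $\Z$. The Gaussian variable $a^\T G+\rho_ma^\T Z$ has covariance $e_k$ with $G_k$ for $1\leq k\leq n$. By Gaussian integration by parts, its conditional expectation given $Y^n$ is $\Xi_e$. Let $\bar a_i$ be the mean of $a$ on $B+im$, so that $|\bar a|^2\leq|a|^2/m$. By \eqref{null} we may subtract $\sum_i\bar a_i\widetilde R_{[i]}$. Thus $\Xi_e$ is also the conditional expectation of
\[
a^\T G-\sum_i\bar a_iU_{[i]}+\rho_m\sum_i\sum_{k\in B+im}a_k(Z_k-Z_{im+1}).
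\]
The squared norm of the last term is at most $Cm^2\rho_m^2|a|^2=o(\rho_m|a|^2)$. Moreover, the translates of $U-U^{(1)}$ are orthogonal to the Gaussian space. By \eqref{U},
\[
\E\,\Xi_e^2\leq(1+\beta_M+o(1))\big(a^\T\Sigma_na+\rho_m|a|^2\big).
\]
Since $M$ is arbitrary, the result follows.
\end{proof}

\subsection{Estimation of block sums}

We use three scales, all bounded by powers of $\Lambda$. Let $g=\lceil\Lambda^{1/H}\rceil$ and $\ell=2g^2+1$. Choose $K\in[\ell^4,2\ell^4]$ such that
\begin{equation}\label{K}
s(K+\ell)\leq(1+o(1))\,s(K-\ell).
\end{equation}
To see that this is possible, consider the ratios $s(K+\ell)/s(K-\ell)$ for $K=\ell^4+2i\ell$, $0\leq i\leq\ell^3/2$. Their product telescopes and is at most $\varepsilon^{-C}$ by Lemma \ref{rough}. So one of them is at most $\exp(C\Lambda/\ell^3)$. Lemma \ref{resid}(c) also gives
\begin{equation}\label{ell}
\ell^2s(\ell)\leq C\ell^3s(K)/K=o(s(K)).
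\end{equation}

Let $I$ be an interval of length at most $3K$ and let $G'_I$ be a replica of $G_I$ given $Y_I$. Then $d=G_I-G'_I=P'_I-P_I$; let $\eta$ be a height function of $d$. We call $k\in I$ \emph{large} if $|d_k|>K^{-2}$. We call $d$ \emph{regular} if it has at most $C_0$ large indices and $\max_k|d_k|\leq C_0\sqrt\Lambda$. Finally, $i\in I$ is \emph{clean} if $d$ is regular and $[i-g,i+g]$ is a subset of $I$ with no large index.

\begin{lemma}\label{clean}
If the constant $C_0$ is large enough, then $\P(d\text{ is not regular})\leq s(1)^4$ for large $n$. Moreover, uniformly in $I$ and in $i<i'$,
\[
\E\big[(\eta_{i'}-\eta_i)^2;\ i\text{ and }i'\text{ are clean}\big]\leq(2+o(1))\,s(i'-i).
\]
\end{lemma}

\begin{proof}
The event $\mathcal E_k=\{|G_k-\E[G_k\mid Y_k]|>K^{-2}/2\}$ has probability at most $4K^4\varepsilon$. If $k$ is large, then $\mathcal E_k$ occurs for $G$ or for $G'$. The covariance matrix of any $j$ coordinates of $G$ is at most $2\,\mathrm{Id}$. Its determinant is at least $q^{-j}$, since it is a product of conditional variances. Hence the density of these coordinates with respect to $\mathcal N(0,\mathrm{Id})$ is at most $q^{j/2}e^{|x|^2/4}$. By H\"older's inequality in each coordinate, the probability that at least $j$ of the events $\mathcal E_k$, $k\in I$, occur is at most $(CK(K^4\varepsilon)^{1/3})^j$. The first assertion now follows from the Gaussian tail bound and from $s(1)\geq\varepsilon^C$.

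Let $B=(i,i']$ and $O=I\setminus B$. We may assume that $[i-g,i'+g]\subset I$. Suppose that $i$ and $i'$ are clean. Then $|d|_1\leq C_1\sqrt\Lambda$ for a constant $C_1$. The indices that are not large contribute at most $3/K$ to $|d|_1$. The large indices of $B$ are at distance at least $g$ from those of $O$. Lemma \ref{fgn}(b) gives
\[
|d_B^\T Q^Id_O|\leq C\Lambda g^{-2H}+C\sqrt\Lambda/K=o(1).
\]
The same lemma shows that $d_B^\T(Q[B]-Q^I[B])d_B\leq C\Lambda g^{-2H}=o(1)$ whenever $|d_B|_1\leq C_1\sqrt\Lambda$. Let $\chi(d_B)=(\one^\T d_B)^2\one_{\{|d_B|_1\leq C_1\sqrt\Lambda\}}$. By parts (b) and (a) of Lemma \ref{switch}, in this order, the expectation to be bounded is at most
\[
(1+o(1))\,\E_{Q^I[B]}[\chi]\leq(1+o(1))\,\E_{Q[B]}[\chi]\leq(2+o(1))\,s(i'-i).\qedhere
\]
\end{proof}

We now define the end points of the blocks. For $j\in\Z$, let $\cW_j=(jK,jK+\ell]$. Using independent randomization, draw $G^*_{\cW_j}$ from the conditional law of $G_{\cW_j}$ given $Y_{\cW_j}$. Set
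\[
x^j_i=\sum_{jK<k\leq i}(G_k-G^*_k)\quad(i\in\cW_j),\qquad\theta_j=\E\big[\med_{i\in\cW_j}x^j_i\ \big|\ G,P\big].
\]
Then $\theta_j$ is a function of $(G_{\cW_j},P_{\cW_j})$, and $\|\theta_j\|\leq2\ell$. With $I_j=(jK-K,jK+2K]$, define
\[
A_j=A_{(jK,jK+K]}+\theta_{j+1}-\theta_j,\qquad\widehat A_j=\E[A_j\mid Y_{I_j}],\qquad E_j=A_j-\widehat A_j .
\]
Let $E_j^{(1)}$ be the projection of $E_j$ on the Gaussian space of $G$, and let $\mathsf D=\sum_k\partial/\partial y_k$.

\begin{proposition}\label{block}
We have $s(K)\sim K\rho$ and $\E|\mathsf D\widehat A_j-K|=o(K)$. Moreover, uniformly in finitely supported $a$,
\begin{equation}\label{errors}
\Big\|\sum_ja_jE_j\Big\|^2\leq(1+o(1))s(K)|a|^2,\qquad\Big\|\sum_ja_jE_j^{(1)}\Big\|^2=o(s(K))|a|^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: one block.} Let $G'$ be a replica given $Y_{I_0}$, drawn independently of the $G^*$. Let $\eta$ be a height function of $G-G'$. Replacing $G$ by $G'$ changes $x_i^j$ into $x_i^j-\eta_i+\eta_{jK}$. By Jensen's inequality with respect to $G^*$,
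\[
\|E_0\|^2\leq\tfrac12\|D_1-D_0\|^2,\qquad\text{where }D_j=\med_{i\in\cW_j}x^j_i-\med_{i\in\cW_j}(x^j_i-\eta_i).
\]
Lemma \ref{clean} applies to $\eta$ with $I=I_0$, and to $x^j$ with $I=\cW_j$. The event that one of these three differences is not regular contributes at most $CK^2s(1)^2=o(s(K))$, by the Cauchy--Schwarz inequality.

Suppose that all three are regular. Then all points of $\cW_j$, except $O(g)=o(\ell)$ of them, are clean both for $x^j$ and for $\eta$. Let $O_j$ be the sum of the oscillations of $x^j$ and of $\eta$ over their respective clean points in $\cW_j$. We bound a squared oscillation by the sum over pairs of clean points. Lemma \ref{clean} and \eqref{ell} then give $\|O_j\|^2\leq C\ell^2s(\ell)=o(s(K))$.

A median lies between the extreme values taken on any set containing more than half of the points. Hence $|D_j-\eta_i|\leq O_j$ for every $i\in\cW_j$ that is clean for $\eta$. Averaging over pairs of such points, we get
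\[
|D_1-D_0|\leq O_0+O_1+(1+o(1))\Big(\ell^{-2}\sum_{i\in\cW_0,\,i'\in\cW_1}(\eta_{i'}-\eta_i)^2\one_{\{i,i'\text{ clean}\}}\Big)^{1/2}.
\]
Lemma \ref{clean} now yields $\|E_0\|^2\leq(1+o(1))s(K+\ell)$.

\emph{Step 2: covariances.} Let $B_j=(jK+\ell,jK+K]$. The variable $E_j-A_{B_j}$ is $\cG_{B_j}$-measurable. Consequently, by Step 1 and \eqref{K},
\[
\|E_j-R_{B_j}\|^2=\|E_j\|^2-s(K-\ell)=o(s(K)).
\]
Lemma \ref{resid}(c), applied to $R_{B_0}\pm R_{B_j}$, shows that $\Cov(E_0,E_j)=o(s(K))$ for each fixed $j\neq0$. Since $E_j$ is a function of $(G_{I_j},P_{I_j})$, Lemma \ref{fgn}(c) gives $|\Cov(E_0,E_j)|\leq C|j|^{2H-2}s(K)$ for $|j|\geq4$. The first part of \eqref{errors} follows by dominated convergence.

By Lemma \ref{resid}(a), $\|E_j^{(1)}\|^2=o(s(K))$. The variable $E_j^{(1)}$ is a linear function of $G_{I_j}$, so the same correlation bound proves the second part.

\emph{Step 3: comparison with $\rho$.} Let $m\geq1$, $B=(\ell,\ell+m]$ and $k=\lceil(\ell+m)/K\rceil$. The variables $\theta_j$ telescope, so $A_B-\sum_{0\leq j<k}E_j$ is $\cG_B$-measurable. By \eqref{errors}, uniformly in $m$,
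\[
s(m)\leq(1+o(1))(m/K+2)\,s(K).
\]
Thus $s(m)/m\leq(1+o(1))s(K)/K$ for $m\geq K^2$. For $m<K^2$, Lemma \ref{resid}(c) gives $s(m)/m\leq(1+o(1))s(K^2m)/(K^2m)$, and we are back in the previous case. Hence $\rho\sim s(K)/K$.

\emph{Step 4: the derivative.} Regard $A_0$ and $\theta_j$ as functions of $(P,Y)$. They are smooth in $Y$ and grow at most linearly in $P$, so we may differentiate under the Gaussian posterior integrals. Let $\Theta_I=\one^\T Q^IG_I$, whose norm is at most $\sqrt q$ times the length of $I$. Then
\[
\mathsf D\widehat A_0=K+\E[\mathsf D\theta_1-\mathsf D\theta_0\mid Y_{I_0}]-\E[E_0\Theta_{I_0}\mid Y_{I_0}].
\]
In the same way, $-\mathsf D\theta_j$ is the covariance, with respect to $G^*$, of the median and of $\one^\T Q^{\cW_j}G^*_{\cW_j}$. So $\E|\mathsf D\theta_j|\leq C\ell^2$. Altogether, $\E|\mathsf D\widehat A_0-K|\leq C\ell^2+CKs(K)^{1/2}=o(K)$.
\end{proof}

\section{Proof of Theorem \ref{main}}

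We return to a general $H\in(0,1)$. Let $\vartheta$ denote $(\sigma,H)$, or $(\sigma,H,\lambda)$ in the compound Poisson case. As in \cite{KNT14}, we move the parameters successively:
\begin{equation}\label{dec}
\log\frac{p(X^n;(\mu_n,\vartheta_n))}{p(X^n;(\mu,\vartheta))}=\log\frac{p(X^n;(\mu_n,\vartheta))}{p(X^n;(\mu,\vartheta))}+\log\frac{p(X^n;(\mu_n,\vartheta_n))}{p(X^n;(\mu_n,\vartheta))}.
\end{equation}
Replacing $\mu$ by $\mu_n$ translates $Y^n$ by $ue_n$, where $e_n=\delta_n\one$ and $\delta_n=n^{H-1}\Psi_H(c_n)^{1/2}$.

\begin{lemma}\label{drift}
There are functions $S_n$ for which the density of $Y^n$ and the vectors $e_n$ satisfy the hypotheses of Lemma \ref{crit}.
\end{lemma}

\begin{proof}
Step functions on $[0,1]$ can be approximated by functions of $C_c^\infty(0,1)$ simultaneously for the two quadratic forms that define $\Psi_H$. By self-similarity, for all $t\geq0$,
\begin{equation}\label{blue}
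\big(\one^\T(\Sigma_n+t\,\mathrm{Id})^{-1}\one\big)^{-1}=\min_{\one^\T a=1}\big(a^\T\Sigma_na+t|a|^2\big)\geq n^{2H-2}\Psi_H(tn^{1-2H}).
\end{equation}
It suffices to argue along subsequences. We may therefore assume that $c_n$ converges in $[0,\infty]$ and that one of the two cases below holds. Fix $\alpha>0$. By \eqref{Psi}, there is $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$ such that, for large $n$,
\[
\mathcal V+c_n\int\psi^2\leq(1+\alpha)\Psi_H(c_n),\qquad\text{where }\mathcal V=\Var\Big(\int\psi\,dB^H\Big).
\]
In each case we check that $\limsup\E\,\Xi_n^2\leq1$, and we construct $S_n$ with $\limsup\E S_n^2\leq1+\alpha$ and $\E|\partial S_n-1|\to0$. A diagonal argument in $\alpha$ then concludes the proof.

\emph{Case 1: $H\geq1/2$, or $\varepsilon n^{1-2H}\to0$.} Here $c_n\to0$, by definition or by Lemma \ref{rough}. Adding the independent vector $P$ cannot increase the Fisher information. So \eqref{blue} with $t=0$ gives the bound on $\Xi_n$. Put $a_k=\psi(k/n)/n$ and $S_n=\delta_n^{-1}\sum_ka_k\E[G_k\mid Y_k]$. Then
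\[
\|\delta_nS_n-a^\T G\|^2\leq C\varepsilon n^{-1}\sum_{|k|\leq n}|\gamma(k)|=o(n^{2H-2}),\qquad\|a^\T G\|^2\sim n^{2H-2}\mathcal V .
\]
The derivative of $\E[G_k\mid Y_k]$ with respect to $Y_k$ is $1-\Var(G_k\mid Y_k)$. Hence $\E|\partial S_n-1|\leq C\varepsilon+o(1)$.

\emph{Case 2: $H<1/2$ and $\liminf\varepsilon n^{1-2H}>0$.} Now $\ell$ and $K$ are bounded by powers of $\log n$. The bound on $\Xi_n$ follows from Proposition \ref{fisher} with $m=K$, from $s(K)\sim K\rho$, and from \eqref{blue} with $t=\rho$. Put
\[
a_j=\psi(jK/n)/n,\qquad S_n=\delta_n^{-1}\sum_ja_j\widehat A_j .
\]
For large $n$ this is a function of $Y^n$, since $\psi$ has compact support. We have
\[
\delta_nS_n=\sum_ja_jA_{(jK,jK+K]}+\sum_j(a_{j-1}-a_j)\theta_j-\sum_ja_jE_j .
\]
The first sum is Gaussian, with variance $(1+o(1))n^{2H-2}\mathcal V$. The second has norm at most $C\ell/n=o(n^{H-1})$. By Proposition \ref{block}, the third has squared norm at most $(1+o(1))\rho n^{-1}\int\psi^2$, and its projection on the Gaussian space has squared norm $o(\rho/n)$. Therefore
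\[
\delta_n^2\,\E S_n^2\leq(1+o(1))\,n^{2H-2}\Big(\mathcal V+c_n\int\psi^2\Big).
\]
Finally, $K\sum_ja_j\to1$ and $K\sum_j|a_j|$ is bounded. By Proposition \ref{block}, $\partial S_n=\sum_ja_j\mathsf D\widehat A_j\to1$ in $L^1$.
\end{proof}

For the second term of \eqref{dec}, write $z=(u,z')$ and $\Gamma=\operatorname{diag}(1,\Gamma')$.

\begin{lemma}\label{nuis}
There are functions $\widehat\zeta_n$ of the differences $Y_k-Y_{k-1}$, $2\leq k\leq n$, such that, under $(\mu,\vartheta)$, $\widehat\zeta_n$ converges in law to $\mathcal N(0,\Gamma')$ and
\[
\log\frac{p(X^n;(\mu,\vartheta_n))}{p(X^n;(\mu,\vartheta))}=z'^\T\widehat\zeta_n-\frac12z'^\T\Gamma'z'+o_\P(1).
\]
\end{lemma}

\begin{proof}
Suppose first that $G_{[1,n]}$ and $(L_t)_{0\leq t\leq T_n}$ are observed separately. Under $\vartheta_n$, the Gaussian part of $Y^n$ has spectral density $e^{2v/\sqrt n}f_{H_n}$. By \cite[Theorems 2.3 and 3.4, Section 4]{CGLL}, this Gaussian model is LAN with information $\Gamma_H$. Its central sequence is the normalized score, whose covariance matrix converges to $\Gamma_H$. For the intensity, the central sequence is $(N_{T_n}-\lambda T_n)/(\lambda\sqrt{T_n})$, where $N$ counts the jumps. So the likelihood ratio $\mathcal L_n$ of the complete data has the stated expansion, with some central sequence $\zeta'_n$. We shall approximate $\zeta'_n$ in $L^2$ by functions of the differences.

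Let $\dot G_k=G_k-G_{k-1}$ and $\dot Y_k=Y_k-Y_{k-1}$. The sequence $\dot G$ has covariance $O(|k|^{2H-4})$ and spectral density $\dot f=(2-2\cos\xi)f_H$. Let $\Phi_k$ be the translates of a function of $\dot G$ and of the increments of $L$ on a window of fixed length. The maximal correlation bound gives
\begin{equation}\label{local}
\Var\Big(\sum_{k\leq n}\Phi_k\Big)\leq Cn\Var(\Phi_0),
\end{equation}
where $C$ depends on the length of the window but not on the function. Below, the sums are restricted to windows contained in the sample.

Consider one of the two Gaussian coordinates of $\zeta'_n$, and let $\beta$ be the corresponding function, $2$ or $\partial_H\log f_H$. For an even trigonometric polynomial $\mathsf h(\xi)=\sum_j\mathsf h_je^{ij\xi}$, let $\Phi_k=\sum_j\mathsf h_j\dot G_k\dot G_{k+|j|}$. The variance of $n^{-1/2}\sum_k(\Phi_k-\E\Phi_k)$ tends to $\frac1\pi\int\mathsf h^2\dot f^2$. Its covariance with the score is obtained by differentiating $\E\Phi_k$, and tends to $\frac1{2\pi}\int\mathsf h\dot f\beta$. So its squared distance to the score tends to
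\[
\frac1{4\pi}\int_{-\pi}^\pi(\beta-2\mathsf h\dot f)^2 .
\]
This can be made arbitrarily small, because $\dot f$ is bounded and positive almost everywhere. By \eqref{local}, we may next replace $\Phi_k$ by a continuous compactly supported function of the same variables, with an arbitrarily small error. Since $P_k\to0$ in probability, \eqref{local} then allows us to replace $\dot G$ by $\dot Y$. At each stage the sum is centered by its own mean.

For the intensity, let
\[
\Phi_k=\one_{\{|\dot Y_k|>\sqrt b\}}-\Delta^n_kN-\Delta^n_{k-1}N .
\]
Distinguishing between no jump, one jump and several jumps in the two intervals, we find that $\E\Phi_k^2=o(\Delta)$. By \eqref{local}, the centered version of $\frac12\sum_k\one_{\{|\dot Y_k|>\sqrt b\}}$ differs from $N_{T_n}-\lambda T_n$ by $o(\sqrt{T_n})$ in $L^2$.

A diagonal argument now gives $\widehat\zeta_n$ with $\|\widehat\zeta_n-\zeta'_n\|\to0$. Put $\widehat{\mathcal L}_n=\exp(z'^\T\widehat\zeta_n-\frac12z'^\T\Gamma'z')$, so that $\mathcal L_n-\widehat{\mathcal L}_n\to0$ in probability. The variables $\mathcal L_n$ are uniformly integrable, because they and their limit in law have mean one. Hence
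\[
\lim_{M\to\infty}\limsup_n\E\big|\mathcal L_n-\widehat{\mathcal L}_n\wedge M\big|=0 .
\]
The observed likelihood ratio $\E[\mathcal L_n\mid Y^n]$ is therefore $\widehat{\mathcal L}_n+o_\P(1)$. As $\log\widehat{\mathcal L}_n$ is tight, the lemma follows.
\end{proof}

We can now conclude. The differences $\dot Y_k$ do not change when $Y^n$ is translated along $\one$. So the expansion of Lemma \ref{nuis} also holds for the second term of \eqref{dec}, with the same $\widehat\zeta_n$, under $(\mu_n,\vartheta)$. By Lemmas \ref{crit} and \ref{drift}, the first term of \eqref{dec} is $uS_n-u^2/2+o_\P(1)$, and $S_n$ is asymptotically $\mathcal N(0,1)$. In particular, the laws under $(\mu,\vartheta)$ and $(\mu_n,\vartheta)$ are mutually contiguous. The expansion of the second term is thus valid under $(\mu,\vartheta)$ as well. By Lemma \ref{crit}, $S_n$ and $\widehat\zeta_n$ are asymptotically independent. This proves Theorem \ref{main} with $\zeta_n=(S_n,\widehat\zeta_n)$. \qed

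\section{Proof of Theorem \ref{explicit} and Corollary \ref{cor}}

We have $\Delta\tau_n=\rho/b^2$, $\mathrm{mmse}_n(\varsigma)=s(1)/b^2$ and $\mathrm{mmse}_n(\sigma\Delta^H)=\varepsilon/b^2$. So (i) is contained in Lemma \ref{rough}; it is trivial if $L$ is deterministic. By Proposition \ref{block}, $s(1)\leq\rho\sim s(K)/K$. For (ii) and (iii) it remains to estimate $s(1)$ and to find a matching upper bound for $s(K)/K$. Let $B=[1,K]$.

\medskip\noindent\emph{Proof of (ii).}
Let $\pi_j=\P(L_\Delta=j)$, let $\varphi$ be the density of $\mathcal N(0,\varsigma^2)$, and put $\varphi_j=\pi_j\varphi(\cdot-j)$. Then
\[
\mathrm{mmse}_n(\varsigma)=\sum_{k\geq1}k^2\sum_{j\in\Z}\int\frac{\varphi_j\varphi_{j+k}}{\sum_i\varphi_i}.
\]
Centering the integral at $j+k/2$, we find for $\pi_j\pi_{j+k}>0$ that
\[
\int\frac{\varphi_j\varphi_{j+k}}{\varphi_j+\varphi_{j+k}}
=\sqrt{\pi_j\pi_{j+k}}\;\varphi\Big(\frac k2\Big)\int\frac{e^{-x^2/2\varsigma^2}\,dx}{2\cosh\big(\frac{kx}{2\varsigma^2}+\frac12\log\frac{\pi_{j+k}}{\pi_j}\big)}
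\leq\sqrt{\pi_j\pi_{j+k}}\;\varphi\Big(\frac k2\Big)\frac{\pi\varsigma^2}k .
\]
Since $\sum_j\sqrt{\pi_j\pi_{j+k}}\leq1$, the terms with $k\geq2$ are negligible. For $k=1$,
\[
\sum_j\sqrt{\pi_j\pi_{j+1}}=\sqrt{\lambda\Delta}\Big(\sqrt{F(\{1\})}+\sqrt{F(\{-1\})}\Big)+O(\Delta).
\]
The leading term comes from the pairs $\{0,\pm1\}$ with $F(\{\pm1\})>0$. For these pairs the upper bound is asymptotically attained on $|x|\leq\varsigma^{3/2}$. Indeed, on this set $e^{-x^2/2\varsigma^2}\to1$ and the other $\varphi_i$ have sum $o(\varphi_0)$, while $\varsigma^2\log(1/\Delta)=o(\varsigma^{3/2})$. We conclude that
\[
\frac{s(1)}{b^2}\sim\Big(\sqrt{F(\{1\})}+\sqrt{F(\{-1\})}\Big)\sqrt{\frac{\pi\lambda\Delta}2}\ \varsigma\,e^{-1/8\varsigma^2}.
\]
In particular, $s(1)=\exp(-b^2q/8+O(\log b))$. Since $2\varepsilon\geq s(1)$, the length $K$ is bounded by a power of $b$.

Now $s(K)=\frac12\E_{Q[B]}(\one^\T d)^2$, where $d=by$ with $y\in\Z^K$. By Lemma \ref{switch}(b), applied to singletons, the vectors $y$ with a single non-zero coordinate contribute at most $Ks(1)$.

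Every other contributing $y$ satisfies $\one^\T y\neq0$ and $|y|^2\geq2$. Its height function can be taken integer valued, and it has different limits at $\pm\infty$. It is therefore non-constant on each residue class modulo $j$, for every $j$. By \eqref{dir},
\[
y^\T Qy\geq J_1|y|^2+\sum_{j\geq2}jJ_j\geq q+\tfrac12J_1|y|^2 .
\]
Let $\mathsf p(x,\cdot)$ be the joint density of $(P_B,W)$, and let $\mathsf p(\cdot)$ be the density of $W$. The probability that $d=by$ is
\[
\sum_x\int\frac{\mathsf p(x,\cdot)\,\mathsf p(x+by,\cdot)}{\mathsf p(\cdot)}\leq\sum_x\int\sqrt{\mathsf p(x,\cdot)\,\mathsf p(x+by,\cdot)}\leq e^{-b^2y^\T Qy/8}.
\]
So these other vectors contribute at most
\[
b^2e^{-b^2q/8-b^2J_1/16}\sum_{y\in\Z^K}|y|^4e^{-b^2J_1|y|^2/32}.
\]
The last sum is bounded by $C(1+Ce^{-b^2J_1/32})^K=O(1)$. Hence $s(K)\leq Ks(1)+o(s(1))$, and $\rho\sim s(1)$. This proves (ii).

\medskip\noindent\emph{Proof of (iii).}
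Let $U$ have the jump law and let $V\sim\mathcal N(0,1/q)$ be independent of $U$. Translations are continuous in $L^1$, so the total variation distance between the laws of $(V,V+bU)$ and $(V,bU)$ tends to zero. Thus $\E\Var(V\mid V+bU)\to1/q$. Conditioning in addition on the number of jumps, we obtain $s(1)\geq(1-o(1))\lambda\Delta/q$. It follows that $K$ is bounded by a power of $t:=\log(1/\Delta)$.

We estimate $A_B$ from $\cG_B$ as follows. If exactly one $k\in B$ satisfies $|Y_k|>t$, we use $\one^\T Y_B-W_k/q$, where $W=Z_B+Q[B]P_B$. Otherwise we use $\one^\T Y_B$. In both cases we truncate the result to $[-Kt,Kt]$.

Consider the event on which $\max_{k\in B}|G_k|\leq t$ and the block contains either no jump, or a single jump whose absolute size exceeds $2t/b$. On this event the error is zero if there is no jump. It is at most $|Z_k|/q$ if the jump lies in the $k$-th interval. So this event contributes at most $K\lambda\Delta/q$ to the mean squared error. Its complement contributes at most
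\[
CK^2t^2\big(K^2\Delta^2+K\Delta t/b\big)+CK^3t^2e^{-t^2/4}=o(\Delta).
\]
Therefore $\rho\sim\lambda\Delta/q$, which is (iii).

\medskip\noindent\emph{Proof of Corollary \ref{cor}.}
The first two assertions follow from \eqref{Psi}. For Poisson jumps, (ii) gives
\[
\log c_n=(1-2H)\log n-\frac q{8\sigma^2\Delta^{2H}}+O\big(\log(1/\Delta)\big).
\]
So $c_n\to0$ if $\kappa<\kappa_*$, and $c_n\to\infty$ if $\kappa>\kappa_*$. In the second case $\log T_n\sim\log n$ and $\tau_n=T_n^{-q/(8\sigma^2\kappa)+o(1)}$, which proves (a). In case (iii), $c_n\sim\lambda n^{1-2H}\Delta/q$, which proves (b). \qed

\begin{thebibliography}{99}

\bibitem{BF} A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, Ann. Statist. 46 (2018) 2045--2061.

\bibitem{CM} C.H. Chong, F. Mies, Likelihood asymptotics of stationary Gaussian arrays, arXiv:2502.09229.

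\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux, J.-M. Loubes, LAN property for some fractional type Brownian motion, ALEA 10 (2013) 91--106. Numbering as in arXiv:1111.1077.

\bibitem{Ga} C. Garban, Invisibility of the integers for the discrete Gaussian chain via a Caffarelli--Silvestre extension of the discrete fractional Laplacian, arXiv:2312.04536.

\bibitem{GS} C. Garban, A. Sep\'ulveda, Statistical reconstruction of the GFF and KT transition, J. Eur. Math. Soc. 26 (2024).

\bibitem{G01} E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, Bernoulli 7 (2001) 899--912.

\bibitem{G02} E. Gobet, LAN property for ergodic diffusions with discrete observations, Ann. Inst. H. Poincar\'e Probab. Statist. 38 (2002) 711--737.

\bibitem{HS} H. Helson, G. Szeg\H{o}, A problem in prediction theory, Ann. Mat. Pura Appl. 51 (1960) 107--138.

\bibitem{Ja} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

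\bibitem{KNT14} A. Kohatsu-Higa, E. Nualart, N.K. Tran, LAN property for a linear model with jumps, arXiv:1402.4956.

\bibitem{KNT17} A. Kohatsu-Higa, E. Nualart, N.K. Tran, LAN property for an ergodic diffusion with jumps, Statistics 51 (2017) 419--454.

\bibitem{LY} L. Le Cam, G.L. Yang, On the preservation of local asymptotic normality under information loss, Ann. Statist. 16 (1988) 483--520.

\bibitem{LTV} A. Lozano, A.M. Tulino, S. Verd\'u, Optimum power allocation for parallel Gaussian channels with arbitrary input distributions, IEEE Trans. Inform. Theory 52 (2006) 3033--3051.

\bibitem{NVV} I. Norros, E. Valkeila, J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, Bernoulli 5 (1999) 571--587.

\bibitem{OU} T. Ogihara, Y. Uehara, Local asymptotic mixed normality via transition density approximation and an application to ergodic jump-diffusion processes, arXiv:2105.00284.

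\bibitem{SSV} R.L. Schilling, R. Song, Z. Vondra\v{c}ek, Bernstein Functions, 2nd ed., De Gruyter, 2012.

\bibitem{ST} G. Szymanski, T. Takabatake, Asymptotic efficiency for fractional Brownian motion with general noise, arXiv:2311.18669.

\bibitem{TYZ} T. Takabatake, J. Yu, C. Zhang, Optimal estimation for general Gaussian processes, arXiv:2509.04987.

\bibitem{WV} Y. Wu, S. Verd\'u, MMSE dimension, IEEE Trans. Inform. Theory 57 (2011) 4857--4879.

\bibitem{SV} Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise, preprint (2026), arXiv:2612.36936.

\end{thebibliography}

\end{document}
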